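\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,enumitem,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\hel}{\mathrm{h}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Nmod}{N_{\mathrm{mod}}}
\newcommand{\Nrfe}{N_{\mathrm{RFE}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bet}{\texttt{RF-Bet}}
\newcommand{\Dis}{\texttt{RF-Disagree}}

\title{\bf Reward-free exploration is polynomially equivalent\\ to best-policy identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

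\begin{abstract}\noindent
How much more experience does an agent need if it must explore before it is told the reward? For tabular and linear Markov decision processes, the answer comes from computing two sample complexities separately. We compare them directly, for an \emph{arbitrary} class of episodic environments. Suppose that for each bounded reward on trajectories, some algorithm that knows this reward finds a near-optimal policy in polynomially many episodes. We prove that polynomially many \emph{reward-free} episodes then suffice to learn the trajectory distribution of every policy, and hence to solve all tasks at once. The bound is polynomial in the horizon, in the number of possible observations in one step, and in the logarithm of the number of actions. It involves no structural assumption and no measure of the size of the class. It follows that two quantities, neither involving rewards, characterize polynomial learnability. For large observation spaces and a finite class $\cP$, we show that a model-disagreement bonus, which generalizes the $1/n$ bonus, competes with every reward-aware algorithm. At fixed horizon its overhead is $\log|\cP|/\eps^2$, which is optimal up to the logarithm of the number of actions.
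\end{abstract}

\section{Introduction}

In pure exploration, an agent interacts with an unknown environment and is judged only on what it outputs. It may know its task from the start, or it may have to prepare for every task. The second goal looks much harder, since an agent that knows the reward can ignore whatever is irrelevant to it. We ask how large this advantage can be.

\paragraph{Best-policy identification} In best-policy identification (BPI), the agent must return a near-optimal policy for one reward function \citep{fiechter}. For a general class $\cP$ of environments, the decision-estimation coefficient bounds the sample complexity from both sides \citep{fkqr,fgh}. The two bounds differ by an estimation cost such as $\log|\cP|$, which can be arbitrarily larger than the sample complexity. \citet{cfh} reduce the gap to a polynomial for convex classes.

\paragraph{Reward-free exploration} In reward-free exploration (RFE), one dataset must yield near-optimal policies for all rewards \citep{jin,kaufmann}. For a Markov decision process (MDP) with $S$ states, \citet{menard} solve both problems, and their bound for RFE is about $S$ times their bound for BPI. The RFE bound, obtained with a $1/n$ bonus, is tight up to logarithms \citep{ridel}; see \citet{chenzhang} for finitely many known rewards. In linear MDPs the two complexities agree up to powers of the horizon and logarithms \citep{wagenmaker}. There are reward-free algorithms under several other structural conditions \citep{cmkja,omle,amortila}, and \citet{cmb} give general bounds through coefficients specific to RFE and to model estimation. \citet{richens} extract a model from a policy that already solves a large family of tasks. We know of no earlier result that bounds the cost of RFE by the cost of learning a single task in a general class. We prove two such bounds (Table~\ref{tab}).

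\begin{remark}[\bf on the scope of the results]
The cost of BPI is taken for the worst reward. In Theorem~\ref{thm:main}, rewards may depend on the whole trajectory. In Theorem~\ref{thm:finite}, Markov rewards $r_h(s,a,s')$ suffice for MDPs. The results concern sample complexity: we do not claim computational efficiency, and we do not improve the rates known for particular classes.
\end{remark}

\paragraph{Contributions}
\begin{itemize}
\item For every class, BPI, RFE and learning the dynamics are polynomially equivalent (Theorem~\ref{thm:main}). In particular, small metric entropy is \emph{necessary} for BPI. This gives a characterization of polynomial learnability with no estimation gap (Proposition~\ref{prop:char}).
\item For finite classes, an explicit bonus gives a bound that is linear in the cost of BPI and does not depend on the number of observations (Theorem~\ref{thm:finite}).
\item The latter bound is tight at fixed horizon, up to the logarithm of the number of actions. If rewards are restricted to the form $r_h(s,a)$, the overhead can be exponentially larger (Theorem~\ref{thm:lower}).
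\end{itemize}

\begin{table}[h]\centering\small
\begin{tabular}{@{}llll@{}}\toprule
\bf Class & \bf Rewards & \bf Cost of RFE & \bf Reference\\\midrule
tabular MDPs & $r_h(s,a)$ & $S\cdot n$ & \citet{menard}\\
linear MDPs & linear & $n$ & \citet{wagenmaker}\\\midrule
any class & any & $\mathrm{poly}(n,O,1/\eps)$ & Theorem~\ref{thm:main}\\
any finite class of MDPs & $r_h(s,a,s')$ & $(n+\eps^{-2})\log|\cP|/\eps^2$ & Theorem~\ref{thm:finite}\\
some finite class of MDPs & $r_h(s,a)$ & $\Omega(|\cP|)$, with $n\lesssim\eps^{-2}$ & Theorem~\ref{thm:lower}\\\bottomrule
\end{tabular}
\caption{Cost of RFE in terms of the cost $n$ of BPI, assumed polynomial in $1/\eps$. Here $O$ is the number of observations. Powers of the horizon and logarithms other than $\log|\cP|$ are omitted.\label{tab}}
\end{table}

\section{Setting}

There are $A\ge2$ actions, $O\ge2$ observations and $H$ steps. A \emph{trajectory} is a sequence $\omega=(a_1,o_1,\dots,a_H,o_H)$, and its \emph{node} at step $h$ is $z_h=(a_1,o_1,\dots,o_{h-1},a_h)$. An \emph{environment} $p$ assigns to each node $z$ the law $p_z$ of the next observation. This covers partially observable problems. An MDP is an environment in which $p_{z_h}$ depends only on $(h,o_{h-1},a_h)$, where $o_0$ is a fixed initial state. We write $L=H\log(AO)$, so there are at most $e^L$ nodes. Throughout, $\eps\in(0,1]$ and $C$ denotes absolute constants.

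\paragraph{Policy \& value functions} A policy $\pi$ maps histories to actions. We write $z\in\pi$ if all the actions in $z$ agree with $\pi$. Such a node is reached with probability $p[z]$, the product of the probabilities of its observations. Let $P_p^\pi$ and $\E_p^\pi$ be the law of the trajectory and its expectation. For a function $r$ on trajectories, let $V_p^\pi(r)=\E_p^\pi r$ and $V_p^\star(r)=\max_\pi V_p^\pi(r)$. A \emph{reward} is such a function with values in $[0,1]$. It is a \emph{transition reward} if it has the form $\frac1H\sum_h r_h(o_{h-1},a_h,o_h)$ with $r_h\in[0,1]$. It is a \emph{state-action reward} if, moreover, $r_h$ ignores $o_h$.

\paragraph{Distances} Let $\TV_\pi(p,q)=\TV(P_p^\pi,P_q^\pi)$ and $\dist(p,q)=\max_\pi\TV_\pi(p,q)$. Coupling the observations step by step gives
\begin{equation}\label{eq:couple}
\TV_\pi(p,q)\le e_\pi(p,q):=\sum_{z\in\pi}p[z]\,\TV(p_z,q_z).
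\end{equation}
We also use $\hel^2(P,Q)=1-\sum\sqrt{PQ}$ and $\hel_\pi^2(p,q)=\hel^2(P_p^\pi,P_q^\pi)$.

\paragraph{Learning problem} The agent knows a class $\cP$ that contains the true environment. It may randomize, and it chooses a policy for each episode based on the earlier episodes.

\begin{definition}[sample complexities] Each of the following is the least positive number of episodes with which the guarantee can be met for all $p\in\cP$.
\begin{itemize}
\item $n(\eps)$, for BPI: for each reward $r$, some algorithm that depends on $r$ outputs $\hat\pi$ with $\E[V_p^\star(r)-V_p^{\hat\pi}(r)]\le\eps$.
\item $\Nrfe(\eps)$: one algorithm outputs a map $r\mapsto\hat\pi_r$ with $\E\sup_r[V_p^\star(r)-V_p^{\hat\pi_r}(r)]\le\eps$.
\item $\Nmod(\eps)$: one algorithm outputs an environment $\hat p$ with $\E\,\dist(p,\hat p)\le\eps$.
\end{itemize}
\end{definition}
Planning in $\hat p$ shows that $n(2\eps)\le\Nrfe(2\eps)\le\Nmod(\eps)$. Our subject is the reverse direction. A \emph{call to BPI at accuracy $\alpha$} runs an algorithm attaining $n(\alpha)$.\footnote{There are finitely many deterministic algorithms with a given number of episodes, and the constraints on their mixtures are continuous in $r$. The algorithm can therefore be chosen measurably in $r$.} By rescaling, it applies to any function with values in an interval of length $R$, and its expected loss is then at most $R\alpha$.

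\section{Reward-free exploration in arbitrary classes}

\subsection{\Bet}

The algorithm calls BPI on rewards of its own making, which pay for errors in its current model.

\paragraph{Bets} Split the actions into two nonempty sets $\mathcal A_0$ and $\mathcal A_1$. A \emph{type} $\theta=(h,o,j)$ consists of a step, an observation and an index $j\in\{0,1\}$. There are $D=2HO$ types. Let $\mathcal Z_\theta$ be the set of nodes of step $h$ whose last action is in $\mathcal A_j$. For prices $g_z(o)\in[0,1]$, define
\[
b_{\theta,g}(\omega)=\ind{z_h\in\mathcal Z_\theta}\big(\ind{o_h=o}-g_{z_h}(o)\big)\in[-1,1].
\]
A policy can decline a bet at step $h$ by playing outside $\mathcal A_j$, so
\begin{equation}\label{eq:bet}
V_p^\star(b_{\theta,g})=\max_\pi\sum_{z\in\pi,\ z\in\mathcal Z_\theta}p[z]\big(p_z(o)-g_z(o)\big)_+.
\end{equation}
If $g$ is an environment, then \eqref{eq:couple} and \eqref{eq:bet} give
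\begin{equation}\label{eq:cert}
\dist(p,g)\le\sum_\theta V_p^\star(b_{\theta,g}).
\end{equation}
Bets first let us learn the environment along one policy.

\begin{lemma}\label{lem:one}
For every policy $\pi$ and integer $\ell\ge1$, there is a procedure that makes $HO\ell$ calls to BPI at accuracy $2^{-\ell}/(2\ell)$ and returns an environment $g$, from a finite set, such that $\E\,e_\pi(p,g)\le D2^{-\ell}$ for all $p\in\cP$.
\end{lemma}

We call the pair $(\pi,g)$ a \emph{probe}. The central lemma says that a few probes predict the next one.

\begin{lemma}\label{lem:predict}
Let $p$ be random, with finite support in $\cP$. Given $p$, let $Y_i=(\pi_i,g_i)$ for $0\le i\le k$ be i.i.d.\ pairs of a policy and an environment, taking finitely many values, with $\E\,e_{\pi_i}(p,g_i)\le\eta$. There is a randomized rule, depending on the joint law, that maps $(Y_1,\dots,Y_k)$ to some $q\in\cP$ such that for all $\gamma>0$,
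\[
\E\,\TV_{\pi_0}(p,q)\le(k+1)\eta+2D\gamma+24D\sqrt{L\,n(\gamma)/k}.
\]
\end{lemma}

We describe \Bet\ for a finitely supported prior on $\cP$. The minimax theorem will remove the prior. Set
\[
\gamma=\frac{\eps}{64D^2},\qquad T=\Big\lceil\frac{H^2L}{\gamma^2}\Big\rceil,\qquad k=\Big\lceil\frac{L\,n(\gamma)}{\gamma^2}\Big\rceil,\qquad \ell=\Big\lceil\log_2\frac k\gamma\Big\rceil .
\]
A \emph{perturbation} is a function $\xi(\omega)=\sum_h\xi_{z_h}$, where the $\xi_z$ are independent exponential variables of rate $\lambda=\gamma/H$.

\begin{framed}
\begin{itemize}[leftmargin=9em]
\item[\bf sampling rule:] in round $t$, make $k$ independent probes. For each, draw a uniform type $\theta$ and a perturbation $\xi$, call BPI at accuracy $\gamma/T$ on $\xi+\sum_{s<t}b_{\theta,q_s}$, and apply Lemma~\ref{lem:one} to the returned policy. Obtain $q_t$ from Lemma~\ref{lem:predict}, applied conditionally on the earlier rounds.
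\item[\bf stopping rule:] stop after $T$ rounds.
\item[\bf prediction rule:] output $\hat p_z=\frac1T\sum_t(q_t)_z$.
\end{itemize}
\end{framed}

\begin{theorem}\label{thm:main}
For every class $\cP$,
\[
\Nmod(\eps)\le Tk\Big[n\big(\gamma/T\big)+HO\ell\; n\big(\gamma/(4k\ell)\big)\Big].
\]
In particular, with $\Gamma=(HO\log(2A)/\eps)^C$ and $m=n(1/\Gamma)\log_2\big(2n(1/\Gamma)\big)$,
\[
n(2\eps)\le\Nrfe(2\eps)\le\Nmod(\eps)\le\Gamma m\cdot n\big(1/(\Gamma m)\big).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:main}. If $n(\alpha)\le d/\alpha^{c}$ for all $\alpha\in(0,1]$, the theorem gives
\[
\Nrfe(\eps)\le d^{\,c+2}\,\mathrm{poly}(H,O,\log A,\log d,1/\eps),
\]
with a degree that depends only on $c$. The number of histories, which is exponential in $H$, does not appear. Some power of $O$ is needed: with one step and two actions, BPI costs at most $C/\eps^2$, while learning an arbitrary law on $O$ points costs order $O/\eps^2$. We do not know the best exponent of $d$, nor whether transition rewards suffice in this theorem for MDPs in which each state has few successors.

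\paragraph{Which classes are learnable?} Let $\mathcal H(\eps)$ be the logarithm of the largest size of a subset of $\cP$ whose pairwise distances exceed $\eps$. Let
\[
\mathcal K(\eps)=\sup_{\bar p,\nu}\Big(\max_\pi\E_{p\sim\nu}\TV_\pi(p,\bar p)\Big)^{-1},
\]
where $\bar p$ is any environment, $\nu$ is finitely supported on $\{p\in\cP:\dist(p,\bar p)>\eps\}$, and an empty supremum is zero. This is a fractional form of the extended teaching dimension of \citet{hegedus}. It is large when many models differ from $\bar p$ but no single policy exposes many of them.

\begin{proposition}\label{prop:char}
With $N=\Nmod(\eps/16)$, we have $\mathcal H(\eps)\le NH\log O+1$ and $\mathcal K(\eps)\le4\max(N,1/\eps)$. Conversely, with $K=\max(\mathcal K(\eps/4),2/\eps)$,
\[
\Nmod(\eps)\le CK^3\big(\mathcal H(1/(40K))+\log K\big)^2.
\]
\end{proposition}

Consider a family of classes indexed by $d$, with $H$, $O$ and $\log A$ polynomial in $d$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:char}, \emph{if one of $n$, $\Nrfe$, $\Nmod$ and $\mathcal H+\mathcal K$ is polynomial in $(d,1/\eps)$, then all four are.} The proposition uses standard arguments. The new implication is that efficient BPI forces small entropy.

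\subsection{Proof sketch}

By \eqref{eq:cert}, BPI can find a policy on which a proposed model is wrong. The usual way to conclude is that each correction removes a fraction of the class. This argument is unavailable, because nothing bounds the size of the class.

Instead, we view a run of BPI as a short conversation between one party that holds the environment and another that holds the reward. Suppose the second party keeps a secret subset of the $k$ probes and offers bets at the prices they predict. The conversation then decides whether \emph{any} of these probes is wrong. If the probes did not predict one another, this would be an instance of set disjointness, which needs order $k$ bits. This gives Lemma~\ref{lem:predict}. Disjointness yields communication lower bounds in terms of the VC dimension in \citet{klmy}. Here there is no shattered set to embed it in, so we run the information-theoretic proof \citep{bjks,ry} directly on the correlated probes.

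Lemma~\ref{lem:predict} gives a model that is accurate for one distribution over policies. We boost it to all policies by a repeated game \citep{fs}. The opponent must have small regret with respect to the errors of our models, which it cannot see. Following the perturbed leader \citep{kv} needs only an approximate maximizer of the accumulated bets, and BPI supplies one.

\section{Reward-free exploration with large observation spaces}

We now let $O$ be arbitrarily large and assume that $\cP$ is finite.

\subsection{\Dis}

For a distribution $\nu$ on $\cP$ and an environment $\bar p$, define the bonus and its clipped sum
\begin{equation}\label{eq:bonus}
u(z)=\E_{p\sim\nu}\hel^2(p_z,\bar p_z),\qquad U(\omega)=\min\Big(1,\sum_hu(z_h)\Big).
\end{equation}
Let $n_\eps=n(\eps/(48H))+H^2/\eps^2$. If BPI is easy, some policy always collects a sizeable bonus.

\begin{lemma}\label{lem:key}
If $\nu\{p:\dist(p,\bar p)>\eps/2\}\ge1/2$, then
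\[
\max_\pi\E_{\bar p}^\pi U\ge\frac{\eps^2}{2^{31}\,n_\eps H^2\log A}.
\]
If $\bar p$ and all members of $\cP$ are MDPs, this holds with $n$ defined by transition rewards only.
\end{lemma}

Let $\mathcal L_t(p)$ be the likelihood of the first $t$ episodes, and let
\[
w_t(p)=\sum_{q\in\cP:\,\dist(p,q)>\eps}\big(\mathcal L_t(p)\mathcal L_t(q)\big)^{1/4},\qquad \Psi_t=\sum_{p\in\cP}w_t(p).
\]
After $t$ episodes we use \eqref{eq:bonus} with $\nu=w_t/\Psi_t$ and $\bar p_z=\E_{p\sim\nu}\,p_z$. With $W=0$ after step $H$, define
\[
W(z)=u(z)+\big(1-u(z)\big)\sum_o\bar p_z(o)\max_aW(z,o,a).
\]

\begin{framed}
\begin{itemize}[leftmargin=9em]
\item[\bf sampling rule:] in episode $t+1$, act greedily on $W$.
\item[\bf stopping rule:] $\tau=\inf\big\{t\ge0:\Psi_t\le(\delta/(2|\cP|))^{1/4}\max_p\mathcal L_t(p)^{1/2}\big\}$.
\item[\bf prediction rule:] output a maximizer $\hat p\in\cP$ of $\mathcal L_\tau$.
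\end{itemize}
\end{framed}

\begin{theorem}\label{thm:finite}
For every finite class $\cP$, true environment $p^\star\in\cP$ and $\delta\in(0,1)$, with probability at least $1-\delta$, \Dis\ returns $\hat p$ with $\dist(p^\star,\hat p)\le\eps$ and
\[
\tau\le C\,\frac{H^3\log A}{\eps^2}\;n_\eps\,\log\frac{2|\cP|}{\delta}.
\]
If $\cP$ consists of MDPs, this holds with $n$ defined by transition rewards only.
\end{theorem}

The proofs are in Appendix~\ref{app:finite}. The algorithm neither calls BPI nor knows $n$. It is enough that a good reward-aware algorithm exists.

\paragraph{Disagreement and $1/n$ bonuses} If $\nu$ were Dirichlet with total mass $N$ at a node, then $\hel^2\le\chi^2$ would give $u(z)\le(O-1)/(N+1)$. The recursion for $W$ is thus an analogue of that of \citet{menard}. Disagreement bonuses are used in practice \citep{shyam,pathak}. Weighting pairs of distant models comes from active learning \citep{dasgupta,golovin}.

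\paragraph{Can the overhead be reduced?} The factor $\log|\cP|/\eps^2$ is necessary, and so is letting rewards depend on the next state. We prove this in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
(i) For all small enough $\eps$ and all integers $k\ge\eps^{-2}$, there are arbitrarily large finite classes of MDPs with $H=2$ and $A\le k\log|\cP|/\eps^2$ such that
\[
n(\eps/96)\le Ck\qquad\text{and}\qquad\Nrfe(2\eps)\ge\frac{k\log|\cP|}{C\eps^2}.
\]
(ii) Restrict both problems to state-action rewards. There are arbitrarily large finite classes of MDPs with $H=2$ and $A=|\cP|$ such that $n(\eps)\le C\eps^{-2}\log(2/\eps)$ for all $\eps$, while $\Nrfe(1/16)\ge|\cP|/2-1$.
\end{theorem}

\appendix

\section{Proofs for arbitrary classes}\label{app:main}

The standard properties of the Hellinger distance that we use are listed in Appendix~\ref{app:tech}.

\subsection{Proof of Lemma~\ref{lem:one}}

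We use a bisection version of the probing reduction of \citet{lz}. Fix $(h,o)$. Each node $z\in\pi$ of step $h$ holds an interval, initially $[0,1]$. Repeat the following $\ell$ times. Let $c(z)$ be the midpoint of the interval, and call BPI on
\[
\ind{z_h\in\pi}\big(\ind{o_h=o}-c(z_h)\big).
\]
If the returned policy $\hat\pi$ has $z\in\hat\pi$, keep the upper half of the interval at $z$. Otherwise keep the lower half.

Since $A\ge2$, the optimal value is $\sum_zp[z](p_z(o)-c(z))_+$, where the sum is over the nodes $z\in\pi$ of step $h$. The loss of $\hat\pi$ is therefore $\sum_zp[z]\Delta(z)$. Here $\Delta(z)=|p_z(o)-c(z)|$ if $p_z(o)$ is on the discarded side of $c(z)$, and $\Delta(z)=0$ otherwise. The expected loss is at most $2^{-\ell}/\ell$.

Let $f_z(o)$ be the midpoint of the final interval. If $p_z(o)$ lies outside this interval, then the nearer endpoint was a midpoint in some repetition, and $\Delta(z)$ in that repetition equals the distance to the interval. So $|f_z(o)-p_z(o)|$ is at most $2^{-\ell}$ plus the sum of the $\ell$ values of $\Delta(z)$. As the weights $p[z]$ sum to one,
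\[
\E\sum_zp[z]\,|f_z(o)-p_z(o)|\le2\cdot2^{-\ell}.
\]
For $z\in\pi$, let $g_z$ be a probability vector closest to $f_z$ in $\ell_1$, so that $\TV(p_z,g_z)\le\|p_z-f_z\|_1$. Let $g_z$ be uniform elsewhere. Summing over $(h,o)$ proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:predict}}

Write $n=n(\gamma)$ and $B=3nL$.

\paragraph{Step 1: An experiment} An \emph{input} is a list $x=(x_1,\dots,x_k)$ in which each entry is a pair $(\pi_i,g_i)$ or the symbol $\bot$. Let $g^x_z(o)$ be the minimum of $(g_i)_z(o)$ over the entries $x_i\ne\bot$ with $z\in\pi_i$, and let it be $1$ if there is no such entry. Then, with an empty maximum equal to zero,
\[
\big(p_z(o)-g^x_z(o)\big)_+=\max_{i:\,x_i\ne\bot}\ind{z\in\pi_i}\big(p_z(o)-(g_i)_z(o)\big)_+.
\]
By \eqref{eq:bet}, the quantity $F(p,x)=\sum_\theta V_p^\star(b_{\theta,g^x})$ satisfies
\begin{equation}\label{eq:F}
\max_{i:\,x_i\neq\bot}e_{\pi_i}(p,g_i)\le F(p,x)\le\sum_{i:\,x_i\ne\bot}e_{\pi_i}(p,g_i).
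\end{equation}
Given $p\in\cP$ and $x$, draw a uniform type $\theta$ and call BPI at accuracy $\gamma$ on $r=(1+b_{\theta,g^x})/2$. Play the returned policy once, obtaining a trajectory $\omega$, and draw a bit with mean $r(\omega)$. The \emph{transcript} $M$ consists of all actions, all observations and this bit. It has three properties.
\begin{enumerate}[label=(\alph*)]
\item It takes at most $2e^{(n+1)L}\le e^B$ values.
\item The mean of its last bit lies between $\frac12+\frac{F(p,x)}{2D}-\gamma$ and $\frac12+\frac{F(p,x)}{2D}$.
\item Its law factorizes as $\P(M=m)=\alpha_p(m)\beta_x(m)$, where $\alpha_p(m)$ is the product of the probabilities of the observations in $m$.
\end{enumerate}

\paragraph{Step 2: The transcript says little about a typical entry} Let $S=(S_1,\dots,S_k)$ be fair bits, independent of each other and of the rest, and let $Y=(Y_1,\dots,Y_k)$. Put $X_i=Y_i$ if $S_i=1$ and $X_i=\bot$ otherwise. Run the experiment on $(p,X)$.

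The bit $S_j$ is independent of $(Y,S_{>j})$, which determines $(Y_{\le j},X_{>j})$. The bits $S_{<j}$ are independent of $(Y,S_{\ge j})$ and, given $Y_{<j}$, carry the same information as $X_{<j}$. These two facts give, respectively,
\[
I(M;S_j\mid Y_{\le j},X_{>j})\le I(M;S_j\mid Y,S_{>j}),\qquad
I(M;Y_j\mid Y_{<j},X_{\ge j})\le I(M;Y_j\mid Y_{<j},X).
\]
By the chain rule, the right-hand sides sum over $j$ to $I(M;S\mid Y)$ and $I(M;Y\mid X)$. Both are at most $B$ by (a). Let $J$ be independent and uniform on $\{1,\dots,k\}$, and let $Z=(J,Y_{<J},X_{>J})$. We obtain
\begin{equation}\label{eq:info}
I(M;S_J\mid Z,Y_J)\le B/k,\qquad \tfrac12\,I(M;Y_J\mid Z,S_J=0)\le B/k.
\end{equation}

\paragraph{Step 3: Exchanging the environment} Condition on $Z$. Let $\Pi(y,v)$ be the law of the transcript in the following experiment. The environment is drawn from the law of $p$ given $Z$ and $Y_J=y$. Independently, the input has the entries $X_{>J}$, the entry $v$ in position $J$, and the entries $Y_{<J}$, each erased by a fair coin. The law of $M$ given $(Z,Y_J,S_J)$ is $\Pi(Y_J,X_J)$.

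Let $Y'$ be a copy of $Y_J$, conditionally independent given $Z$. Each term in \eqref{eq:info} is an average KL divergence to a mixture. Using $2\hel^2\le\mathrm{KL}$ and the triangle inequality through that mixture,
\begin{equation}\label{eq:two}
\E\,\hel^2\big(\Pi(Y_J,Y_J),\Pi(Y_J,\bot)\big)\le\frac{2B}k,\qquad
\E\,\hel^2\big(\Pi(Y_J,\bot),\Pi(Y',\bot)\big)\le\frac{4B}k.
\end{equation}
By (c) and independence, $\Pi(y,v)=\alpha_y\beta_v$ for some nonnegative functions $\alpha_y$ and $\beta_v$ of the transcript. Hence
\[
2-\hel^2\big(\Pi(y,v),\Pi(y',v)\big)\ge\sum_m\sqrt{\alpha_y\alpha_{y'}}\,(\beta_v+\beta_\bot)\ge2\sum_m\sqrt{\alpha_y\alpha_{y'}\beta_v\beta_\bot}.
\]
The last expression is $2-2\hel^2(\Pi(y,v),\Pi(y',\bot))$. With \eqref{eq:two} and the triangle inequality,
\[
\E\,\hel^2\big(\Pi(Y_J,Y_J),\Pi(Y',Y_J)\big)\le2\,\E\,\hel^2\big(\Pi(Y_J,Y_J),\Pi(Y',\bot)\big)\le24B/k.
\]
So the expected total variation distance between $\Pi(Y_J,Y_J)$ and $\Pi(Y',Y_J)$ is at most $\sqrt{48B/k}=12\sqrt{nL/k}$.

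\paragraph{Conclusion} The rule draws $J$ and $S$, and then draws $q$ from the law of $p$ given $Z$. It does not depend on $\gamma$.

Under $\Pi(Y_J,Y_J)$, the last bit has overall mean at most $\frac12+\frac{k\eta}{2D}$, by (b) and the upper bound in \eqref{eq:F}. Under $\Pi(Y',Y_J)$, the environment and the $J$-th entry are distributed as $(q,Y_J)$. By (b) and the lower bound in \eqref{eq:F}, the last bit then has overall mean at least $\frac12+\frac1{2D}\E\,e_{\pi_J}(q,g_J)-\gamma$. Comparing the two means,
\[
\E\,e_{\pi_J}(q,g_J)\le k\eta+2D\gamma+24D\sqrt{nL/k}.
\]
By \eqref{eq:couple}, $\TV_{\pi_J}(p,q)\le e_{\pi_J}(p,g_J)+e_{\pi_J}(q,g_J)$. Finally, the rule does not read $Y_J$, so $(p,q,Y_J)$ and $(p,q,Y_0)$ have the same law.\qed

\subsection{The perturbed leader}

Fix $p$ and let $\Phi(R)=\E_\xi V_p^\star(R+\xi)$. There are at most $e^L$ nodes and $L\ge1$, so $\E\max_z\xi_z\le2L/\lambda$. Hence
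\begin{equation}\label{eq:Phi}
V_p^\star(R)\le\Phi(R),\qquad\Phi(0)\le2HL/\lambda.
\end{equation}

\begin{lemma}\label{lem:ftpl}
Let $\hat\pi$ be a random policy, possibly depending on $\xi$, with $\E[V_p^\star(R+\xi)-V_p^{\hat\pi}(R+\xi)]\le\zeta$. For every fixed function $b$ with $|b|\le1$,
\[
\Phi(R+b)-\Phi(R)\le\E V_p^{\hat\pi}(b)+\zeta+8\lambda H.
\]
\end{lemma}
\begin{proof}
Define $Q^\pm(z)=\xi_z+\sum_op_z(o)\max_aQ^\pm(z,o,a)$, where at step $H$ the maximum is replaced by $(R\pm b)(z,o)$. Then $|Q^+-Q^-|\le2$. The greedy policies $\pi^\pm$, with a fixed order for ties, are optimal for $R\pm b+\xi$. Therefore $\Phi(R\pm b)\le\Phi(R)\pm\E V_p^{\pi^\pm}(b)$. Evaluating $\hat\pi$ gives $\Phi(R-b)\ge\Phi(R)-\zeta-\E V_p^{\hat\pi}(b)$. Thus $\E V_p^{\pi^-}(b)\le\E V_p^{\hat\pi}(b)+\zeta$, and it remains to show that $\E[V_p^{\pi^+}(b)-V_p^{\pi^-}(b)]\le8\lambda H$.

Fix a node $z=(x,a)$ and all the perturbations except $\xi_z$. Increasing $\xi_z$ can only increase $Q^+$ at $z$ and its ancestors, and it changes no other value. So the set of $\xi_z\ge0$ for which $z\in\pi^+$ is empty or a half-line starting at some $v\ge0$. If $\xi_z>v+4$, then $a$ leads at $x$ by more than $4$ under $Q^+$, and so $\pi^-(x)=a$. As $\xi_z$ is exponential,
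\[
\P\big(z\in\pi^+,\ \pi^-(x)\ne a\big)\le4\lambda\,\P(z\in\pi^+).
\]
Multiply by $p[z]$, sum over $z$, and use $\sum_{z\in\pi^+}p[z]=H$. The two policies part during an episode with probability at most $4\lambda H$. Since $|b|\le1$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: One round} Draw $p$ from a finitely supported prior and run \Bet. Since $2^{-\ell}\ge\gamma/(2k)$, the number of episodes is at most the stated bound. For the analysis, add to round $t$ a further probe with type $\theta_0$ and policy $\pi_0$. Given $p$ and the earlier rounds, it is independent of the other probes. Lemma~\ref{lem:one} allows $\eta=D\gamma/k$ in Lemma~\ref{lem:predict}, so
\[
\E\,\TV_{\pi_0}(p,q_t)\le2D\gamma+2D\gamma+24D\gamma=28D\gamma.
\]
Let $R_{t,\theta}=\sum_{s<t}b_{\theta,q_s}$. The function $R_{t,\theta}+\xi$ takes values in an interval of length $2T+H\max_z\xi_z$, whose mean is at most $4T$. The call to BPI therefore has expected loss at most $4\gamma$. Since $V_{q_t}^\pi(b_{\theta,q_t})=0$ for all $\pi$, we have $V_p^\pi(b_{\theta,q_t})\le2\TV_\pi(p,q_t)$.

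Apply Lemma~\ref{lem:ftpl} to $\pi_0$, conditionally on $p$, the earlier rounds, $q_t$ and $\theta_0=\theta$. Summing over $\theta$ and taking expectations,
\[
\sum_\theta\E\big[\Phi(R_{t+1,\theta})-\Phi(R_{t,\theta})\big]\le D\,(56D\gamma+4\gamma+8\gamma).
\]

\paragraph{Step 2: Summing over rounds} Bets are affine in the prices, so $R_{T+1,\theta}=T\,b_{\theta,\hat p}$. By \eqref{eq:Phi}, $\Phi(0)/T\le2\gamma$. Using \eqref{eq:cert}, \eqref{eq:Phi} and $D\ge4$,
\[
\E\,\dist(p,\hat p)\le\frac1T\sum_\theta\E\,\Phi(R_{T+1,\theta})\le D\,(56D\gamma+14\gamma)\le60D^2\gamma.
\]

\paragraph{Step 3: Removing the prior} Round the output to a fixed finite $D^2\gamma$-net of the set of all environments. The Bayes risk stays below $\eps$. There are finitely many deterministic algorithms with the given number of episodes and with outputs in this net. By von Neumann's minimax theorem, for each finite $\cP'\subseteq\cP$, some mixture of them has risk at most $\eps$ at every point of $\cP'$. These mixtures form closed subsets of a simplex with the finite intersection property. So one mixture works for all of $\cP$.

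For the second statement, note that $1/\gamma$, $T$ and $k\ell/\big(n(\gamma)\log_2(2n(\gamma))\big)$ are bounded by fixed powers of $HO\log(2A)/\eps$, and that $n$ is nonincreasing.\qed

\subsection{Proof of Proposition~\ref{prop:char}}

\paragraph{Necessity} With $N$ episodes we get $\dist(p,\hat p)\le\eps/4$ with probability at least $3/4$. For a fixed random seed there are at most $O^{HN}$ outputs, and each is this close to at most one point of an $\eps$-separated set. Hence $\frac34e^{\mathcal H(\eps)}\le O^{HN}$.

Next take $\bar p$ and $\nu$ as in the definition of $\mathcal K(\eps)$. Let $s=\max_\pi\E_\nu\TV_\pi(p,\bar p)$, and suppose $s\le1/(4N)$. Coupling episode by episode, the runs in $\bar p$ and in $p\sim\nu$ differ with probability at most $Ns\le1/4$. So some output $\hat p$ is within $\eps/4$ of a set of $\nu$-mass at least $1/2$. Then $\dist(\hat p,\bar p)>3\eps/4$, and a policy attaining this distance has $\TV_\pi(p,\bar p)>\eps/2$ on that set. Thus $s\ge\eps/4$.

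\paragraph{Sufficiency} We follow the splitting method of \citet{dasgupta}. Let $\eta=1/(40K)$. The candidates are the points of a maximal $\eta$-separated subset of $\cP$. One of them, $p^\circ$, is within $\eta$ of the truth. An \emph{edge} is an ordered pair of surviving candidates at distance more than $\eps/2$.

While edges remain, let $\nu$ be the law of the first endpoint of a uniform edge. Let $\bar p$ be the environment with $P^\pi_{\bar p}=\E_\nu P_p^\pi$ for all $\pi$. Each edge has an endpoint farther than $\eps/4$ from $\bar p$, so some $\pi$ has $\E_\nu\TV_\pi(p,\bar p)\ge1/(2K)$. By convexity and the triangle inequality, $\E_\nu\TV(P_p^\pi,P)\ge1/(4K)$ for every law $P$. Hence $\TV(P_p^\pi,P)>1/(8K)=5\eta$ on a set of $\nu$-mass at least $1/(8K)$.

Given $G$ candidate laws and $C\log(2G/\delta)/\eta^2$ samples, the minimum-distance estimator has, with probability at least $1-\delta$, total variation error at most $\eta$ plus three times that of the best candidate \citep[Chapter~6]{dl}. Play $\pi$ and apply it to obtain a law $P$ within $5\eta$ of $P_{p^\circ}^\pi$. Discard the candidates farther than $5\eta$ from $P$. This keeps $p^\circ$ and removes at least a fraction $1/(8K)$ of the edges.

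After $16K\mathcal H(\eta)+1$ rounds no edge remains, and any survivor is within $\eps/2+\eta$ of the truth. Taking the total failure probability to be $\eps/4$ gives the bound.\qed

\section{Proofs for finite classes}\label{app:finite}

\subsection{Proof of Lemma~\ref{lem:key}}

Let $\beta=\max_\pi\E_{\bar p}^\pi U$ and $k=\lceil2^{22}n_\eps H\log A\rceil$. It suffices to derive a contradiction from $\beta\le\eps^2/(256kH)$.

Draw $p^1,\dots,p^k$ independently from $\nu$ conditioned on $\dist(p,\bar p)>\eps/2$. Let $\pi_i$ be a policy, determined by $p^i$, with $\TV_{\pi_i}(p^i,\bar p)>\eps/2$. Write $\Delta_i(z)=\TV(p^i_z,\bar p_z)$. Then $\E\,\hel^2(p^i_z,\bar p_z)\le2u(z)$ and $\E\Delta_i(z)^2\le4u(z)$.

\paragraph{Step 1: The models differ from $\bar p$ in different places} The \emph{owner} $w(z)$ of a node is the least index maximizing $\Delta_i(z)$. Define
\[
c_i=\E_{p^i}^{\pi_i}\sum_h\Delta_i(z_h)\ind{w(z_h)=i},\qquad
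c_i'=\E_{\bar p}^{\pi_i}\sum_h\Delta_i(z_h)\ind{w(z_h)\ne i}.
\]
Couple $p^i$ and $\bar p$ maximally at each step. The probability that they reach a node together is at most its probability under either environment, so $c_i+c_i'>\eps/2$.

Given $p^i$, Markov's inequality bounds $\P(w(z)\ne i)$ by $4ku(z)/\Delta_i(z)^2$. Thus $\Delta_i(z)\P(w(z)\ne i)\le\min(1,2\sqrt{ku(z)})$. By the Cauchy--Schwarz inequality and $4k\ge H$,
\[
\sum_h\min\big(1,2\sqrt{ku(z_h)}\big)\le\Big(H\min\Big(H,\,4k\sum_hu(z_h)\Big)\Big)^{1/2}\le2\sqrt{kHU}.
\]
So $\E c_i'\le2\sqrt{kH\beta}\le\eps/8$, and $\P(c_i>\eps/4)\ge1/2$.

\paragraph{Step 2: One reward for many models} Draw independent fair signs $\sigma_1,\dots,\sigma_k$. Let $B_z=\{o:p_z^{w(z)}(o)>\bar p_z(o)\}$ and
\[
r(\omega)=\frac12+\frac1{2H}\sum_h\sigma_{w(z_h)}\big(\ind{o_h\in B_{z_h}}-\bar p_{z_h}(B_{z_h})\big).
\]
If all the environments are MDPs, this is a transition reward. Every policy has value $1/2$ in $\bar p$. On the other hand,
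\[
V_{p^i}^{\pi_i}(r)=\frac12+\frac1{2H}\Big(\sigma_ic_i+\sum_{j\ne i}\sigma_jc_{ij}\Big),
\]
with coefficients $c_{ij}$ that do not depend on the signs. With probability at least $1/4$ over the signs, $\sigma_i=1$ and the last sum is nonnegative. Call $i$ \emph{good} if $V_{p^i}^\star(r)\ge\frac12+\frac\eps{8H}$. Each index is good with probability at least $1/8$. Hence, with probability at least $1/15$, at least $k/16$ indices are good.

\paragraph{Step 3: No policy tests many models} Let $U_i=\min(1,\sum_h\hel^2(p^i_{z_h},\bar p_{z_h}))$. For a fixed trajectory, $\E U_i\le2U$, and so $\E e^{U_i}\le e^{4U}$. Put $f=\sum_i(U_i-4U)$, and let $P^{\rm u}$ be the law of the trajectory in $\bar p$ under uniform actions. By Markov's inequality, $\E_{P^{\rm u}}e^f\le16$ with probability at least $15/16$.

Since $P_{\bar p}^\pi\le A^HP^{\rm u}$, Jensen's inequality then gives $\E_{\bar p}^\pi f\le\log(16A^H)\le5H\log A$ for all $\pi$ simultaneously. By Lemma~\ref{lem:hel}(i), for all $\pi$,
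\begin{equation}\label{eq:kappa}
\frac1k\sum_i\hel_\pi^2(p^i,\bar p)\le22\Big(4\beta+\frac{5H\log A}k\Big)\le\frac{132H\log A}k=:\kappa.
\end{equation}

\paragraph{Conclusion} As $1/15>1/16$, we can fix models and signs for which \eqref{eq:kappa} holds and at least $k/16$ indices are good. Call BPI on $r$ at accuracy $\eps/(48H)$, which takes $n=n(\eps/(48H))$ episodes. Let $\P_i$ and $\P_0$ be the laws of the run in $p^i$ and in $\bar p$. Lemma~\ref{lem:hel}(i), applied across episodes, and \eqref{eq:kappa} give $\frac1k\sum_i\hel^2(\P_i,\P_0)\le22n\kappa$.

Let $E_i$ be the event that $V_{p^i}^{\hat\pi}(r)\ge\frac12+\frac\eps{16H}$. For good $i$, Markov's inequality gives $\P_i(E_i)\ge2/3$. On $E_i$ we have $\TV_{\hat\pi}(p^i,\bar p)\ge\eps/(16H)$, and so $\hel^2_{\hat\pi}(p^i,\bar p)\ge\eps^2/(512H^2)$. By \eqref{eq:kappa}, $\frac1k\sum_i\P_0(E_i)\le512H^2\kappa/\eps^2$. Now \eqref{eq:change} yields the contradiction
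\[
\frac1{24}\le\frac1k\sum_i\P_i(E_i)\le\frac{1024H^2\kappa}{\eps^2}+88n\kappa\le1024\,n_\eps\kappa\le\frac{132}{4096}<\frac1{24}.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Step 1: Correctness} If $\dist(\hat p,p^\star)>\eps$, then $\Psi_\tau\ge(\mathcal L_\tau(\hat p)\mathcal L_\tau(p^\star))^{1/4}$. The stopping rule then forces $\mathcal L_\tau(\hat p)/\mathcal L_\tau(p^\star)\ge2|\cP|/\delta$. Likelihood ratios are nonnegative supermartingales, so by Ville's inequality and a union bound this has probability at most $\delta/2$.

\paragraph{Step 2: Each episode is informative} Fix $t<\tau$. The distribution $\nu$ is the marginal of a symmetric law on pairs at distance more than $\eps$, so Lemma~\ref{lem:key} applies. If $\cP$ consists of MDPs, then $\bar p$ is an MDP. The greedy policy $\pi$ maximizes the mean under $\bar p$ of $1-\prod_h(1-u(z_h))$, which lies between $U/2$ and $U$. Hence $\E_{\bar p}^\pi U\ge\eps^2/(2^{32}n_\eps H^2\log A)$.

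Let $v(z)=\E_\nu\hel^2(p_z,p^\star_z)$ and $I=\E_\nu\hel_\pi^2(p,p^\star)$. By convexity, $\hel^2(\bar p_z,p_z^\star)\le v(z)$, and therefore $u\le4v$. Using \eqref{eq:change} and both parts of Lemma~\ref{lem:hel},
\[
\E_{\bar p}^\pi U\le2\,\E_{p^\star}^\pi U+4\hel_\pi^2(\bar p,p^\star)\le(8+88)\,\E_{p^\star}^\pi\sum_hv(z_h)\le384HI.
\]
Thus $I\ge I_0:=\eps^2/(2^{41}n_\eps H^3\log A)$.

\paragraph{Step 3: Upper bound on $\tau$} Let $X_t=\Psi_t/\mathcal L_t(p^\star)^{1/2}$, and let $\rho_p$ be the likelihood ratio of $p$ to $p^\star$ on episode $t+1$. Conditionally on the past,
\[
\E(\rho_p\rho_q)^{1/4}\le\tfrac12\E\big[\rho_p^{1/2}+\rho_q^{1/2}\big]=1-\tfrac12\hel_\pi^2(p,p^\star)-\tfrac12\hel_\pi^2(q,p^\star).
\]
Summing over pairs, the conditional mean of $X_{t+1}$ is at most $(1-I_0)X_t$ when $t<\tau$. Moreover $X_0\le|\cP|^2$, and $X_t>(\delta/(2|\cP|))^{1/4}$ when $t<\tau$. So
\[
\P(\tau>t)\le|\cP|^2(2|\cP|/\delta)^{1/4}e^{-I_0t},
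\]
which is at most $\delta/2$ for $t\ge3\log(2|\cP|/\delta)/I_0$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the parities $\chi:G\to\{\pm1\}$ of a Boolean cube $G$, as in statistical query lower bounds \citep{blum}. For $f:G\to[0,1]$, write $\hat f(\chi)$ for the average of $f\chi$. By Parseval's identity, at most $c^{-2}$ parities have $|\hat f(\chi)|\ge c$.

\subsection{Part (i)}

Let $\rho=16\eps$, let $J$ be a large integer, and set $n_0=\lfloor\rho^{-2}\log(J/16)\rfloor$ and $K=kn_0$. Choose distinct nonconstant parities $\chi_{a,j}$, for $1\le a\le K$ and $1\le j\le J$, on a large enough cube $G$. The actions are $0,\dots,K$.

In the \emph{null} environment, the first action $0$ leads to one of $k$ extra states $s_1,\dots,s_k$ uniformly, and any other first action leads to a uniform point of $G$. The second observation is always a blank. The model $(i,a,j)$, with $1\le i\le k$, differs in two ways. The first action $i$ has law $(1+\rho\chi_{a,j})/|G|$, and playing $a$ in state $s_i$ produces a special observation, a \emph{hit}. For large $J$, we have $\log|\cP|\le2\log J$ and $A\le k\log|\cP|/\eps^2$.

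\paragraph{BPI is easy} Given $r$, let $f_i(o)=\max_{a}r(i,o,a,\mathrm{blank})$. In the model $(i,a,j)$, the optimal value after the first action $i$ differs from its null value by $\rho\hat f_i(\chi_{a,j})$. Policies that start with $0$ change value by at most $1/k$, and the others do not change.

Call $(a,j)$ \emph{suspect for $i$} if $|\hat f_i(\chi_{a,j})|\ge c$, where $c$ is a small constant. For $Ck$ episodes, play $0$, and in the state $s_i$ that is reached play the action of a uniform suspect for $i$, if there is one. If a hit occurs in $s_i$, estimate the value of the first action $i$ with $Ck$ further episodes. Use null values for everything else, and return the best policy.

If the true $(a,j)$ is suspect for the true $i$, each episode gives a hit with probability at least $c^2/k$. The expected largest error in the values is therefore at most
\[
1/k+c\rho+\rho e^{-Cc^2}+(Ck)^{-1/2}.
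\]
This is below $\eps/192$ for suitable constants $c$ and $C$ and small $\eps$. The loss is at most twice this error.

\paragraph{RFE is hard} For each $i'$ and each nonconstant parity $\chi$, consider the reward that pays $\ind{\chi(o_1)=1}$ if $a_1=i'$, pays $\frac12+\frac\rho4$ if $a_1=0$, and pays $0$ otherwise. The optimal first action is $i'$ if $(i',\chi)=(i,\chi_{a,j})$, and it is $0$ otherwise. Any other choice loses at least $4\eps$. So $N=\Nrfe(2\eps)$ episodes give a guess that equals $i$ with probability at least $1/2$.

Let $E_{i,a}$ be the event that the guess is $i$, or the first action $i$ is played more than $n_0$ times, or $a$ is played in $s_i$. In the null environment, its probability averaged over $(i,a)$ is at most $1/k+2N/K$.

Draw the outcomes of all first actions in advance. The event $E_{i,a}$ is the same function of these outcomes in the null environment and in the model $(i,a,j)$, and it involves only the first $n_0$ outcomes of action $i$. For uniform $j$, by orthogonality, the law of these $n_0$ outcomes has $\chi^2$-divergence $((1+\rho^2)^{n_0}-1)/J\le1/16$ from the uniform law. The total variation distance is thus at most $1/8$. We obtain $\frac12\le\frac18+\frac1k+\frac{2N}K$, and so $N\ge K/8$.\qed

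\subsection{Part (ii)}

Index both the actions and the models by the nonconstant parities $\chi_i$ of $G$. In the null environment, every first action leads to a uniform point of $G$, and the second observation is constant. In model $i$, the first action $i$ instead leads to a uniform point of $\{\chi_i=1\}$.

\paragraph{BPI is easy} Given a state-action reward, let $f(o)=\max_ar_2(o,a)$. Model $i$ changes the value of the first action $i$ by $\hat f(\chi_i)/2$, and it changes no other. At most $4/\eps^2$ indices $j$ have $|\hat f(\chi_j)|\ge\eps/2$. Play each of them $\lceil\log_2(8/\eps^3)\rceil$ times. If some $j$ always gives $\chi_j=1$, plan in model $j$. Otherwise plan in the null environment. A wrong index passes the test with probability at most $\eps/2$, and if none does, the loss is at most $\eps/4$.

\paragraph{RFE is hard} For each $j$, take $r_1(a)=\frac14\ind{a\ne j}$ and $r_2(o,a)=\ind{\chi_j(o)=1}$. The first action $j$ is better than all others by $1/8$ in model $j$, and worse than all others by $1/8$ in every other model. So $N=\Nrfe(1/16)$ episodes identify the model with probability at least $1/2$.

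The runs in model $i$ and in the null environment agree until the first action $i$ is played. In the null environment, at most $N+1$ indices are played first or guessed. Averaging over $i$ gives $(N+1)/|\cP|\ge1/2$.\qed

\section{Technical lemmas}\label{app:tech}

The function $\hel$ is a metric that cannot increase under marginalization, $\hel^2$ is convex, and $\TV^2\le2\hel^2\le\mathrm{KL}$. From $P\le2Q+2(\sqrt P-\sqrt Q)^2$ we get, for $0\le f\le1$,
\begin{equation}\label{eq:change}
\E_Pf\le2\,\E_Qf+4\hel^2(P,Q).
\end{equation}
Part (i) of the next lemma is a clipped form of the subadditivity inequality of \citet{jayram}; see also \citet{fkqr}.

\begin{lemma}\label{lem:hel}
Let $P$ and $Q$ be laws of a finite-valued sequence $(X_1,\dots,X_n)$. Let $\eta_i$ be the value of $\hel^2$ between their conditional laws of $X_i$ given $X_{<i}$. Then
\[
\text{(i)}\quad\hel^2(P,Q)\le22\,\E_Q\min\Big(1,\sum_i\eta_i\Big),\qquad\qquad\text{(ii)}\quad\E_Q\eta_i\le4\hel^2(P,Q)\ \text{ for each }i.
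\]
\end{lemma}
\begin{proof}
(i) All expectations are under $Q$. Let $g=\min(1,\sum_i\eta_i)$, and let $R_i$ be the square root of the likelihood ratio of $X_{\le i}$. Then $\E[R_i\mid X_{<i}]=R_{i-1}(1-\eta_i)$ and $\hel^2(P,Q)=1-\E R_n$. Let $\sigma$ be the first $i$ with $R_i>2$ or $\eta_1+\dots+\eta_i\ge1$, and let $\sigma=n$ if there is none. We have
\[
1-\E R_\sigma=\E\sum_{i\le\sigma}R_{i-1}\eta_i\le4\E g.
\]
Since $\E R_\sigma^2\le1$, it follows that $\E(R_\sigma-1)^2\le8\E g$. If $\sigma<n$, then either $R_\sigma>2$, and so $R_\sigma\le2(R_\sigma-1)^2$, or $R_\sigma\le2=2g$. Hence $\E[R_\sigma-R_n]\le16\E g+2\E g$. Adding this to the displayed bound proves (i).

(ii) Let $Q'$ be the law of $X_{\le i}$ that follows $Q$ before step $i$ and $P$ at step $i$. Then $\E_Q\eta_i=\hel^2(Q',Q_{\le i})$ and $\hel(Q',P_{\le i})=\hel(Q_{<i},P_{<i})$. The triangle inequality gives the claim.
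\end{proof}

\end{document}
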